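\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Theo}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rmq}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbf P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\begin{center}
{\Large The exact power envelope of invariant tests for mutual non-correlation in proportional dimension, against alternatives of arbitrary rank}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We consider a fixed number of jointly Gaussian vectors whose dimensions are proportional to the sample size $n$ and add up to a fraction of $n$ smaller than one. For tests of mutual non-correlation that are invariant under linear changes of coordinates within each vector, we determine the largest asymptotic power, uniformly over all covariance matrices. Nothing is assumed about the rank or the size of the correlations. The answer is an explicit function of one determinant, built from the blockwise tensor square of the operator of multiple-set linear canonical analysis. Tests based on Tyler's estimator, which are distribution-free over centered elliptical laws, attain the same power. When the optimal power stays away from one, an invariant test that keeps its level under many more than $\sqrt n$ adversarial outliers has only trivial power. The main step is a bound, free of dimension and rank, on the Fisher information of the invariant likelihood ratio.

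\section{Introduction}

Multiple-set linear canonical analysis (MSLCA) describes the linear relations between $K\ge2$ random vectors through the operator $T$ of their standardized cross-covariances (\cite{kettenring},\cite{nkiet}). Its first inferential question is whether $T=0$. Nkiet \cite{nkiet} tests this hypothesis with the squared norm of the empirical version of $T$. Demby Bivigou and Nkiet \cite{source} make the test robust, in the elliptical model, by means of the minimum covariance determinant (MCD) estimator. These tests are invariant under linear changes of coordinates within each vector, as is the same statistic computed from any affine equivariant scatter estimator. To judge such procedures, one needs to know how much power an invariant test can have, and how much of it must be given up for robustness. In high dimension, limit laws are available for particular statistics (\cite{jiang},\cite{bao17},\cite{bao24}), but optimality results concern special alternatives. For two sets, the phase transition of finitely many canonical correlations is found in \cite{bao19}. Johnstone and Onatski \cite{jo}, whose work is the closest to ours, derive the power envelope when there are two sets and a single non-zero canonical correlation. Detection or recovery thresholds are known for spiked two-view models \cite{du} and for multi-view Wigner models \cite{yang}. For the related problem of testing one covariance matrix, finitely many spikes \cite{omh} and dense alternatives (\cite{caima},\cite{hansen}) are treated by separate theories. We know of no earlier envelope for three or more sets, or for correlations of unrestricted rank. One obstacle is that, for $K\ge3$, the blocks of $T$ cannot be diagonalized together. There is no reduction to canonical correlations, and $T$ need not be the direct sum of a few spikes and a small remainder.

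This paper gives the envelope for every covariance matrix, when $K$ is fixed, the dimensions are proportional to $n$, and their sum is a fraction of $n$ smaller than one. For Gaussian data, the best invariant test of level $\alpha$ has power
\[
\Phi\Big(\sqrt{-\tfrac12\log\det(I-B)}-z_\alpha\Big)+o(1),
\]
where $B$ is a weighted blockwise tensor square of $T$. The first term is read as $1$ when $B$ has an eigenvalue at least $1$. Section 2 defines the problem and the matrix $B$. In Section 3 we obtain the limit law of traces of products of sample projections, under alternatives of arbitrary rank. In Section 4 we show that these traces carry all the available information, and we deduce the envelope. Section 5 deals with robustness: an unknown elliptical generator costs no power, whereas many more than $\sqrt n$ adversarial outliers remove all of it wherever the envelope stays away from $1$. All proofs are collected in Section 6.

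Several ideas are borrowed. Expanding a likelihood ratio in cycles goes back to small subgraph conditioning (\cite{janson}; see \cite{banerjee} for spiked matrices). Second order freeness was applied to our null hypothesis in \cite{bao17}, and our computation of means is of the kind met in infinitesimal freeness \cite{shl}. The conditioned second moment is used as in \cite{perry}. El Alaoui, Krzakala and Jordan \cite{akj} combine, for the spiked Wigner model, a rough bound on the overlap of two posterior samples with a self-consistent equation. What we add is a self-consistent inequality that closes for matrices of any rank with unknown within-set covariances, and a passage from it to the envelope through Fisher information. No formula for the likelihood ratio is needed.

\section{Invariant tests in multiple-set canonical analysis}

\subsection{The testing problem}

Let $K\ge2$ be fixed. Consider centered random vectors with values in $\R^{p_1},\dots,\R^{p_K}$, and put $q=p_1+\dots+p_K$. Their joint covariance matrix $V$ is positive definite, with blocks $V_{k\ell}$. The operator of MSLCA is the symmetric matrix $T$ with blocks
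\[
T_{kk}=0,\qquad T_{k\ell}=V_{kk}^{-1/2}V_{k\ell}V_{\ell\ell}^{-1/2}\quad(k\ne\ell).
\]
We test $\mathcal H_0:T=0$ from an $n\times q$ data matrix $X=(X_1,\dots,X_K)$. The dimensions and $V$ depend on $n$, although the notation does not show it. Put
\[
c_k=p_k/n,\qquad a_k=1-c_k,\qquad \kappa_k=a_k/c_k .
\]
We use the following assumptions.

\bigskip
\noindent$(\mathcal A_1)$: each $c_k$ has a positive limit, and the limit of $q/n$ is smaller than $1$.

\medskip
\noindent$(\mathcal A_2)$: the rows of $X$ are independent with distribution $N(0,V)$.
\bigskip

\noindent A test is \emph{invariant} if it is unchanged when each $X_k$ is multiplied on the right by an invertible matrix. Equivalently, it is a function of $\bP=(P_1,\dots,P_K)$, where $P_k$ is the orthogonal projection of $\R^n$ onto the column space of $X_k$. The law of $\bP$ depends only on $T$, so we take $V=I+T$ without loss of generality. We write $\Pb_V,\E_V$ for this model and $\Pb_0,\E_0$ for the case $T=0$. For a fixed $\alpha\in(0,1)$, the power envelope is
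\[
\beta_n(V)=\sup\{\E_V\varphi:\ \varphi\text{ is an invariant test},\ \E_0\varphi\le\alpha\}.
\]
The likelihood ratio of $\bP$ is $\Lambda=\E_0[d\Pb_V/d\Pb_0\mid\bP]$. We denote by $\Phi$ the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The operator norm of a matrix and the Euclidean norm of a vector are written $\|\cdot\|$. The Frobenius norm $\|\cdot\|_F$ comes from $(A,A')=\tr(A^\top A')$.

\subsection{The blockwise tensor square of $T$}

Let $B$ be the symmetric matrix with blocks
\[
B_{k\ell}=\sqrt{\kappa_k\kappa_\ell}\;T_{k\ell}\otimes T_{k\ell},
\]
where $\otimes$ is the Kronecker product, and let $\lambda$ be its largest eigenvalue. Define $\sigma=\sigma_n(V)\in[0,\infty]$ by
\[
\sigma^2=-\tfrac12\log\det(I-B)\quad\text{if }\lambda<1,\qquad\qquad\sigma=\infty\quad\text{if }\lambda\ge1 .
\]
For $m\ge2$, let $\cW_m$ be the set of words $w\in\{1,\dots,K\}^m$ in which cyclically adjacent letters differ. For any word we write $a_w=\prod_ia_{w_i}$, and similarly $c_w$ and $\kappa_w$. For $w\in\cW_m$ put
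\[
t_w=\tr(T_{w_1w_2}T_{w_2w_3}\cdots T_{w_mw_1}).
\]
Then $\tr B^m=\sum_{w\in\cW_m}\kappa_wt_w^2\ge0$. Considering large odd $m$ shows that $\lambda=\|B\|$. Therefore, in all cases,
\[
\sigma^2=\lim_{L\to\infty}\sigma_L^2,\qquad\text{where }\ \sigma_L^2=\sum_{m=2}^L\frac{\tr B^m}{2m}.
\]
Under $(\mathcal A_1)$, $\tr B^2$ is of order $\|T\|_F^4$ and $\lambda$ is of order $\|T\|^2$. Moreover,
\begin{equation}\label{tail}
\sigma_L^2\ge\sum_{1\le j\le L/2}\frac{\lambda^{2j}}{4j},\qquad\text{and}\qquad
\sigma^2-\sigma_L^2\le\frac{\lambda^{L-1}\tr B^2}{1-\lambda}\quad\text{if }\lambda<1 .
\end{equation}
Thus $\sigma$ is bounded if and only if $\|T\|_F$ is bounded and $\lambda$ stays below some $\lambda_0<1$.

\section{Asymptotics for cycle statistics}

The empirical counterpart of $t_w$ is
\[
F_w=\tr\big((P_{w_1}-c_{w_1}I)\cdots(P_{w_m}-c_{w_m}I)\big).
\]
The dihedral group of order $2m$ acts on $\cW_m$ by rotations and reversals, and it leaves $t_w$ and $F_w$ unchanged. Let $\nu(w,v)$ be the number of its elements that send $v$ to $w$, with $\nu(w,v)=0$ for words of different lengths.

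\begin{Theo}\label{clt}
Assume $(\mathcal A_1)$ and $(\mathcal A_2)$, and let $\|T\|_F$ be bounded. Then $\E_0F_w=o(n)$, and the variables $F_w-\E_0F_w-a_wt_w$ converge in finite-dimensional distributions to centered Gaussian variables $\xi_w$ with
\[
\operatorname{cov}(\xi_w,\xi_v)=\nu(w,v)\lim_n c_wa_w .
\]
\end{Theo}

\noindent For $T\neq0$ and a fixed $L\ge2$, consider
\[
\cZ_L=\sum_{m=2}^L\frac1{2m}\sum_{w\in\cW_m}\frac{t_w}{c_w}\,(F_w-\E_0F_w).
\]
The mean and the variance that Theorem \ref{clt} assigns to $\cZ_L$ are both $\sigma_L^2$, and the coefficients of $\cZ_L/\sigma_L$ are bounded. So, when $\|T\|_F$ is bounded, the test of exact level $\alpha$ that rejects for large $\cZ_L$ has power
\begin{equation}\label{powerL}
\Phi(\sigma_L-z_\alpha)+o(1).
\end{equation}
Larger alternatives are detected by the statistic of \cite{nkiet}. With the center known, it is $\widehat S_n=\sum_{k<\ell}\tr(P_kP_\ell)$.

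\begin{Pro}\label{large}
Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. There are constants $c,C>0$ such that, for large $n$ and every $V$,
\[
\E_V\widehat S_n-\E_0\widehat S_n\ge c\|T\|_F^2\qquad\text{and}\qquad\operatorname{var}_V\widehat S_n\le C .
\]
\end{Pro}

\section{The power envelope}

The next theorem shows that nothing can be gained beyond the cycle statistics. In it, $\Lambda$ is regarded as a function of $X$, and $\nabla$ is the gradient in the $nq$ entries of $X$.

\begin{Theo}\label{lr}
Assume $(\mathcal A_1)$ and $(\mathcal A_2)$, and let $\sigma$ be bounded. Then:

\noindent(i) $\E_0\|\nabla\sqrt\Lambda\|_F^2$ and $\E_0(\Lambda\log\Lambda)$ are $O(1)$;

\noindent(ii) for every $\varepsilon>0$,
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\Pb_0\big(|\log\Lambda-\cZ_L+\sigma^2/2|>\varepsilon\big)=0 .
\]
\end{Theo}

\noindent Our main result follows from it.

\begin{Theo}\label{main}
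Under $(\mathcal A_1)$ and $(\mathcal A_2)$,
\[
\lim_{n\to\infty}\ \sup_V\big|\beta_n(V)-\Phi(\sigma_n(V)-z_\alpha)\big|=0,
\]
where the supremum is over all positive definite $q\times q$ matrices. In particular, there are invariant tests of level $\alpha$ with power tending to $1$ against a given sequence of alternatives if and only if $\|T\|_F+1/(1-\lambda)_+\to\infty$.
\end{Theo}

\noindent As usual for an envelope, the tests that approach it depend on the alternative, here through the $t_w$. The theorem makes no statement about tests that are not invariant.

\begin{Rmq}\rm
Let $K=2$, with canonical correlations $r_1\ge r_2\ge\cdots$. Then $\lambda=\sqrt{\kappa_1\kappa_2}\,r_1^2$ and, if $\lambda<1$,
\[
\sigma^2=-\frac12\sum_{i,j}\log\big(1-\kappa_1\kappa_2\,r_i^2r_j^2\big).
\]
The value $\lambda=1$ is the phase transition of \cite{bao19}, and the case $r_2=0$ is the one treated in \cite{jo}. Here all the $r_i$ may be non-zero.
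\end{Rmq}

\begin{Rmq}\rm
For $K\ge3$, the pairwise canonical correlations do not determine the envelope. Take three sets of equal dimension and $0<\rho<1/2$. Let $T_{k\ell}$ equal $\rho O_{k\ell}$ on the first $r$ coordinates and $0$ elsewhere, where $O_{k\ell}=O_{\ell k}^\top$ is orthogonal. Let $e^{\mathrm i\theta_j}$ be the eigenvalues of $O_{12}O_{23}O_{31}$, and put $b=\kappa_1\rho^2$. Then $\lambda=2b$ and, if $b<1/2$,
\[
\sigma^2=-\frac12\sum_{j,j'=1}^r\log\big(1-3b^2-2b^3\cos(\theta_j+\theta_{j'})\big).
\]
\end{Rmq}

\begin{Rmq}\rm
For bounded $\|T\|_F$, Theorem \ref{clt} shows that the test based on $\widehat S_n$ has power $\Phi(s-z_\alpha)+o(1)$, where
\[
s=\frac{\sum_{k<\ell}a_ka_\ell\|T_{k\ell}\|_F^2}{\big(2\sum_{k<\ell}c_ka_kc_\ell a_\ell\big)^{1/2}} .
\]
The Cauchy--Schwarz inequality gives $s^2\le\frac14\tr B^2$. Suppose that $\sigma$ stays away from $0$ and $\infty$. Then this test attains the envelope if and only if $\|T\|\to0$ and the ratios $\|T_{k\ell}\|_F^2/(c_kc_\ell)$, $k<\ell$, are asymptotically equal.
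\end{Rmq}

\section{Robust tests for mutual non-correlation}

\subsection{Elliptical distributions}

We now replace $(\mathcal A_2)$ by an assumption that needs no moments. The center remains known.

\bigskip
\noindent$(\mathcal A_3)$: the rows of $X$ are independent, with a common elliptical distribution that is centered at $0$, has scatter matrix $V$, and has no atom at $0$.
\bigskip

\noindent Let $x_{1k},\dots,x_{nk}\in\R^{p_k}$ be the rows of $X_k$. Tyler's estimator \cite{tyler} is the solution, unique up to scale, of
\[
\widetilde V_k=\frac{p_k}n\sum_{i=1}^n\frac{x_{ik}x_{ik}^\top}{x_{ik}^\top\widetilde V_k^{-1}x_{ik}} .
\]
Divide each $x_{ik}$ by $(x_{ik}^\top\widetilde V_k^{-1}x_{ik})^{1/2}$. Let $\widetilde P_k$ and $\widetilde F_w$ be the projections and the cycle statistics of the rescaled data. They are invariant, and they are unchanged when the rows are multiplied by positive numbers. Their law under $(\mathcal A_3)$ therefore depends only on $T$, and critical values can be computed from standard Gaussian samples.

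Consider the invariant tests that have level $\alpha$ under every distribution in $(\mathcal A_3)$ with $T=0$. Let $\widetilde\beta_n(V)$ be the supremum, over these tests, of the infimum of the power over the distributions in $(\mathcal A_3)$ with scatter matrix $V$.

\begin{Theo}\label{ell}
Under $(\mathcal A_1)$,
\[
\lim_{n\to\infty}\ \sup_V\big|\widetilde\beta_n(V)-\Phi(\sigma_n(V)-z_\alpha)\big|=0 .
\]
More precisely, assume $(\mathcal A_3)$ and compute $\cZ_L$ and $\widehat S_n$ from the $\widetilde P_k$. The level $\alpha$ test based on the first has power (\ref{powerL}) if $T\ne0$ and $\|T\|_F$ is bounded. The test based on the second has power tending to $1$ if $\|T\|_F\to\infty$.
\end{Theo}

\subsection{Outliers}

Say that a test \emph{resists $b$ outliers} if its rejection probability remains at most $\alpha$ when at most $b$ rows of a sample from $\Pb_0$ are replaced. The replacement is arbitrary and may depend on the sample. This is the strong contamination model, studied for tests of a mean in \cite{canonne}.

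\begin{Cor}\label{out}
Assume $(\mathcal A_1)$ and $(\mathcal A_2)$, and let $\sigma$ be bounded. There is a constant $C$ such that, for large $n$, every invariant test $\varphi$ that resists $b\ge1$ outliers satisfies $\E_V\varphi\le\alpha+C\sqrt n/b$.
\end{Cor}

\noindent The power here is evaluated on uncontaminated data. The bound covers the MCD statistic of \cite{source}, with any critical value that makes it resist $b$ outliers.

\section{Proofs}

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. Let $\iota_k$ be the $q\times p_k$ matrix such that $X_k=X\iota_k$, and put
\[
\tau_k=\iota_k\iota_k^\top,\qquad \Pi_k=V^{1/2}\tau_kV^{1/2},\qquad Q_k=I-P_k,\qquad X_k^+=(X_k^\top X_k)^{-1}X_k^\top .
\]
Since $V_{kk}=I$, the $\Pi_k$ are orthogonal projections. Their sum is $V$, so $\|V\|\le K$. We write $\Pi_w=\Pi_{w_1}\cdots\Pi_{w_m}$. Then $\tr\Pi_w=t_w$ for $w\in\cW_m$, and $\|\Pi_k\Pi_\ell\|_F=\|T_{k\ell}\|_F$ for $k\ne\ell$.

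Besides the Gaussian Poincar\'e and logarithmic Sobolev inequalities \cite{ledoux}, we use four standard facts.

\begin{itemize}
\item[(F1)] For each fixed $s$, the variables $\|X\|/\sqrt n$ and $\sqrt n\|X_k^+\|$ are bounded in $L^s$. For some $t>0$, $\E_Ve^{t\|X\|^2}\le e^{Cn}$. The singular values of $X_k/\sqrt n$ lie within $o_P(1)$ of $[1-\sqrt{c_k},1+\sqrt{c_k}]$. See \cite{ds} and \cite[Appendix A]{hmt}.
\item[(F2)] Let $\Delta$ be a Wishart matrix minus its mean, with at most $n$ degrees of freedom and a scale matrix of bounded norm. For deterministic $A,A'$, the $L^4$ norm of $\|A\Delta A'\|_F$ is at most $C\sqrt n\|A\|_F\|A'\|_F$. Indeed, $u^\top\Delta v$ has $L^4$ norm at most $C\sqrt n\|u\|\|v\|$, and one applies Minkowski's inequality to the sum of the squared entries.
\item[(F3)] On a product of groups $SO(N_i)$ with all $N_i\ge N\ge3$, equipped with Haar measure and the Frobenius metric, $\operatorname{var}f\le CN^{-1}\E\|\nabla f\|_F^2$ and $\E e^{f-\E f}\le\exp(C\operatorname{Lip}(f)^2/N)$. See \cite[Chapter 5]{meckes}.
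\item[(F4)] For $N\ge2r$, the $r\times r$ corner $W$ of a Haar orthogonal matrix of order $N$ has density proportional to $\det(I-W^\top W)^{(N-2r-1)/2}$ on $\{\|W\|<1\}$. For fixed $r$, the normalizing constant is of order $N^{r^2/2}$. See \cite[Chapter 2]{meckes}.
\end{itemize}

\subsection{Proof of Theorem \ref{clt}}

If $T=0$, the $P_k$ are independent and uniformly distributed projections. The statement is then their asymptotic real second order freeness (\cite{mp}; see also \cite{red}). This says that, for the traces $F_w$ of centered cyclically alternating products, the means are $o(n)$, the covariances converge to the stated values, and the cumulants of order three or more tend to $0$.

In general, write $X=GV^{1/2}$, where $G$ has independent standard normal entries. It suffices to prove
\begin{equation}\label{shift}
F_w(X)-F_w(G)=a_wt_w+o_P(1).
\end{equation}
Put $S=V^{1/2}-I$. Then $\|S\|_F\le\|T\|_F$, and so $\|\Pi_k-\tau_k\|_F\le C$. From $2S+S^2=T$ we also get $|\tr\tau_kS|\le C$.

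\subsubsection{Polynomial statistics}

Let $y_1,\dots,y_K$ be free variables for a tracial state $\phi$, where all free cumulants of $y_k$ equal $c_k$. The law $\mu_k$ of $y_k$ has mass $a_k$ at $0$ and is otherwise carried by $[(1-\sqrt{c_k})^2,(1+\sqrt{c_k})^2]$ (see \cite{ns}). For a fixed polynomial $h$, put $h_k=h-\int h\,d\mu_k$ and
\[
F^h_w(X)=\tr\prod_{i=1}^mh_{w_i}(X_{w_i}X_{w_i}^\top/n),\qquad
\chi_k(h)=\int h(y)\Big(\frac y{c_k}-1\Big)d\mu_k(y).
\]
We claim that
\begin{equation}\label{polyshift}
F_w^h(X)-F_w^h(G)=t_w\prod_{i=1}^m\chi_{w_i}(h)+o_P(1).
\end{equation}
The left side is a linear combination of differences
\begin{equation}\label{mono}
\tr\prod_{i=1}^j(G\Pi_{k_i}G^\top/n)-\tr\prod_{i=1}^j(G\tau_{k_i}G^\top/n).
\end{equation}
After telescoping, every term contains a factor $\Pi_k-\tau_k$. The gradient of (\ref{mono}) thus has Frobenius norm at most $Cn^{-1/2}(\|G\|/\sqrt n)^{2j-1}$, and its variance is $O(1/n)$.

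For the mean we use Wick's formula for real Wishart matrices \cite{red}. For deterministic symmetric $A_i$,
\[
\E\tr\prod_{i=1}^j(GA_iG^\top/n)=\sum_\gamma n^{1-e(\gamma)}\prod_{\mathcal B\in\gamma}\frac1n\tr\prod_{i\in\mathcal B}A_i .
\]
The index set is finite and depends only on $j$. Each $\gamma$ determines a partition of $\{1,\dots,j\}$ into cyclically ordered blocks, and an integer $e(\gamma)\ge0$. The terms with $e(\gamma)=0$ are the non-crossing partitions, each taken once with its blocks in their natural order.

Call a block mixed if $k_i$ is not constant on it. A block with constant letter $k$ has trace $p_k$ in both terms of (\ref{mono}). A mixed block has trace $0$ in the second term. It has trace $O(1)$ in the first, because that trace contains at least two factors $T_{k\ell}$. Up to $O(1/n)$, only non-crossing partitions with exactly one mixed block contribute to the mean of (\ref{mono}). Summing over their other blocks by the moment-cumulant formula, we find that this mean is
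\begin{equation}\label{gaps}
\sum_{\mathcal B\text{ mixed}}\tr\Big(\prod_{i\in\mathcal B}\Pi_{k_i}\Big)\prod_{\mathcal I}\phi\Big(\prod_{i\in\mathcal I}y_{k_i}\Big)+O(1/n).
\end{equation}
Here $\mathcal I$ runs over the cyclic gaps between consecutive elements of $\mathcal B$.

Now sum (\ref{gaps}) over the monomials of $h_{w_1}(y_{w_1})\cdots h_{w_m}(y_{w_m})$, and group the terms according to which of these $m$ factors meet $\mathcal B$. Suppose that the factors $i,\dots,i'$ form a maximal cyclic run missed by $\mathcal B$. Summing over their monomials produces
\[
\phi\big(y_{w_{i-1}}^s\,h_{w_i}(y_{w_i})\cdots h_{w_{i'}}(y_{w_{i'}})\,y_{w_{i'+1}}^{s'}\big).
\]
This vanishes by freeness, as one sees by splitting each end into a constant and a centered part. If $\mathcal B$ meets every factor, its trace is $t_w$, and a gap shared by two factors splits as $\phi(y_k^sy_\ell^{s'})=\phi(y_k^s)\phi(y_\ell^{s'})$. The sum then factorizes. A monomial $y_k^s$ contributes
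\[
\sum_{\emptyset\ne\mathcal B\subset\{1,\dots,s\}}\ \prod_{\mathcal I}\phi(y_k^{|\mathcal I|})=\frac{\phi(y_k^{s+1})}{c_k}-\phi(y_k^s)=\chi_k(y^s),
\]
where $\mathcal I$ now runs over the maximal intervals of $\{1,\dots,s\}\setminus\mathcal B$. The first equality is the moment-cumulant formula, sorted by the block that contains $s+1$. Since $\chi_k(1)=0$, this proves (\ref{polyshift}).

\subsubsection{Passage to projections}

Put $X^t=G(I+tS)$ for $0\le t\le1$. The rows of $X_k^t$ have covariance between $I/2$ and $I$, because $0\preceq(V^{1/2})_{kk}\preceq I$. By (F1) and a finite grid in $t$, there is $\theta<1$ such that, with probability tending to $1$,
\begin{equation}\label{good}
\|G\|\le2\sqrt n,\qquad 0\preceq I-(X_k^t)^\top X_k^t/(4n)\preceq\theta I\quad\text{for all }k,t .
\end{equation}
We choose $\theta$ so that also $1-y/4\le\theta$ on the positive part of the support of each $\mu_k$. Take $h(y)=1-(1-y/4)^N$. Then $\int h\,d\mu_k=c_k+O(\theta^N)$, $\chi_k(h)=a_k+O(\theta^N)$, and
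\[
P_k-h(X_kX_k^\top/n)=X_k\big(I-X_k^\top X_k/(4n)\big)^NX_k^+ .
\]
Let $g(t)=F_w(X^t)-F_w^h(X^t)$. By telescoping, $g$ is a sum of traces of products of bounded matrices, each with a factor $O(\theta^N)$ of one of the two kinds above. Each differentiation in $t$ inserts one factor $S$ and removes at most one power of $\theta$. So, on (\ref{good}) and with $\varepsilon_N=CN^2\theta^N$,
\[
|g''(t)|\le\varepsilon_N\|S\|_F^2,\qquad g'(0)=(A,S),\qquad\|A\|\le\varepsilon_N,
\]
where $A=G^\top\nabla(F_w-F_w^h)(G)$.

Let $O$ be Haar distributed on $\prod_kSO(p_k)$. Replacing $G$ by $GO$ preserves its law and changes $A$ into $O^\top AO$. Given $A$, the variable $(O^\top AO,S)$ has mean $\sum_k\tr(\tau_kA)\tr(\tau_kS)/p_k=O(\|A\|)$. By (F3), its variance is $O(\|A\|^2/n)$. Hence $|g(1)-g(0)|\le C\varepsilon_N+o_P(1)$. Combining this with (\ref{polyshift}), and letting first $n$ and then $N$ tend to infinity, gives (\ref{shift}). \fin

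\subsection{Proof of Proposition \ref{large}}

It is enough to treat $\tr(P_1P_2)$. Its gradient in $X_1$ is $2Q_1P_2(X_1^+)^\top$, and similarly in $X_2$. The variance bound follows from (F1), $\|V\|\le K$ and the Poincar\'e inequality.

For the mean, rotate the first two sets so that $T_{12}$ is diagonal, and switch on its entries one at a time. Let $x,y\in\R^n$ be a pair of columns whose correlation is raised from $0$ to $r$. For $i=1,2$, let $R_i$ project onto the orthogonal complement of the other columns of $X_i$. It has rank $N_i=n-p_i+1$. The pair $(R_1,R_2)$ is independent of $(x,y)$, and we condition on it. With $A_i(x)=R_ixx^\top R_i/\|R_ix\|^2$, we have $P_1=I-R_1+A_1(x)$ and $P_2=I-R_2+A_2(y)$. Only the term $\E(A_1(x),A_2(y))$ of the mean depends on $r$.

The function $A_i$ is even and has norm $1$ in $L^2$. Its Hermite component of degree two is
\[
A_i^{(2)}(x)=\big(R_ixx^\top R_i-\|R_ix\|^2R_i/N_i\big)/(N_i+2),
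\]
with squared norm $(N_i-1)/(N_i+2)$. The components of higher degree thus have total squared norm $O(1/n)$. By Mehler's formula, the mean increases by
\[
r^2\,\E\big(A_1^{(2)}(x),A_2^{(2)}(x)\big)+O(r^4/n)
=r^2\,\frac{\E(x^\top R_1R_2x)^2+O(n)}{(N_1+2)(N_2+2)} .
\]
Finally, $\E(x^\top R_1R_2x)^2\ge(\tr R_1R_2)^2$ and $\tr R_1R_2\ge N_1+N_2-n\ge n-q$. By $(\mathcal A_1)$, the increase is at least a positive constant times $r^2$. Summing over the entries completes the proof. \fin

\subsection{Proof of Theorem \ref{lr}}

Here $\|T\|_F\le C$ and $\lambda\le\lambda_0<1$. We write $\la f\ra=\E_V[f\mid\bP]$.

\subsubsection{Two deterministic bounds}

On $q\times q$ matrices with the Frobenius norm, consider $\mathcal C(W)=\sum_ka_k\Pi_kW\Pi_k$. We have $\mathcal C=\mathcal J\mathcal J^*$, where $\mathcal J(W_1,\dots,W_K)=\sum_k\sqrt{a_k}\,V^{1/2}\iota_kW_k\iota_k^\top V^{1/2}$. The blocks of $\mathcal J^*\mathcal J$ are $\sqrt{a_ka_\ell}\,V_{k\ell}\otimes V_{k\ell}$. Thus $\mathcal J^*\mathcal J=I-\mathbf c^{1/2}(I-B)\mathbf c^{1/2}$, where $\mathbf c$ acts as $c_k$ on the $k$-th block. It follows that
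\begin{equation}\label{rho}
\max_ka_k\le\|\mathcal C\|=\big\|(\sqrt{a_ka_\ell}\,V_{k\ell}\otimes V_{k\ell})_{k,\ell}\big\|\le\varrho
\end{equation}
for a constant $\varrho<1$.

Next, let $v_0$ be the smallest eigenvalue of $V$. Splitting a corresponding eigenvector into blocks gives unit vectors $u_k$ in the ranges of the $\Pi_k$ whose Gram matrix has smallest eigenvalue $v_0$. Let $W$ project onto the first $K-1$ left singular vectors of $(u_1,\dots,u_K)$. Then $\sum_k(1-u_k^\top Wu_k)=v_0$, and
\[
K-1\ge(W,\mathcal C(W))\ge\sum_ka_k(u_k^\top Wu_k)^2\ge K-q/n-2v_0 .
\]
Therefore
\begin{equation}\label{inv}
\|V^{-1}\|\le2/(1-q/n)\le C .
\end{equation}

\subsubsection{A rough bound on overlaps}

\begin{Lem}\label{overlap}
Let $X\sim\Pb_V$, and let $X'$ be a conditionally independent copy of $X$ given $\bP$. For every $\delta\in(0,1)$ there is $\gamma>0$ such that, for large $n$ and all unit vectors $u\in\R^q$, the event
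\[
\mathcal E=\big\{|(Xu)^\top X'u|>\delta\|Xu\|\,\|X'u\|\big\}
\]
has probability at most $e^{-\gamma n}$.
\end{Lem}

\noindent\textit{Proof.} Fix a small $\eta>0$. In this proof the constants $C$ and $C_1$ do not depend on $\eta$.

\medskip\noindent\textit{Step 1: splitting the columns.} Let $\pi_0$ be the smallest block diagonal orthogonal projection whose range contains $u$, the first coordinate vector of each block, and the eigenvectors of $T$ whose eigenvalues exceed $\eta$ in modulus. Let $\pi_{s+1}$ be the smallest one whose range contains those of $\pi_s$ and $T\pi_s$. Since $(I-\pi_s)T\pi_s=(\pi_{s+1}-\pi_s)T\pi_s$,
\[
\sum_s\|(I-\pi_s)T\pi_s\|_F^2\le\|T\|_F^2 .
\]
So, for some $s\le C/\eta^2$, the projection $\pi=\pi_s$ satisfies
\[
\|(I-\pi)T\pi\|_F\le\eta,\qquad\|(I-\pi)T\|\le\eta .
\]
Its rank $r$ is bounded in terms of $\eta$, uniformly in $n$ and $u$.

After rotations within the sets, write $X_k=(Z_k,Y_k)$, where the $r_k$ columns of $Z_k$ correspond to $\pi$. The rows of $Z=(Z_1,\dots,Z_K)$ have a covariance $\Sigma$ that is a principal submatrix of $V$. Given $Z$, the matrix $Y=(Y_1,\dots,Y_K)$ has mean $Z\Xi$ and independent Gaussian rows with covariance $I+E$. By (\ref{inv}),
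\[
\|\Xi\|_F\le C\eta,\qquad\|E\|\le C\eta,\qquad\|E\|_F\le C,\qquad|\tr E_{kk}|\le C\eta^2 .
\]
Factor $d\Pb_V/d\Pb_0=f_1(Z)f_2(Y\mid Z)$, and put $\omega=\E_0[f_2\mid Z,\bP]$. The likelihood ratio of $(Z,\bP)$ is $f_1\omega$. Let $\mathcal T=\{\|Z^\top Z/n-\Sigma\|\le\varepsilon\}$, where the constant $\varepsilon\in(0,1)$ is chosen in Step 3. Its complement has exponentially small probability under $\Pb_V$.

\medskip\noindent\textit{Step 2: removing $Y$.} Let $O$ be Haar distributed on $\prod_kSO(p_k-r_k)$. The map $Y\mapsto YO$ preserves $\Pb_0$ and $(Z,\bP)$. Jensen's inequality and a Gaussian integral give, for small $\eta$,
\begin{align*}
\E_0[\omega^2\mid Z]&\le\E_O\E_0\big[f_2(Y\mid Z)f_2(YO\mid Z)\mid Z\big]\\
&\le e^{C\|Z\Xi\|_F^2}\,\E_O\det(I-EOEO^\top)^{-n/2}.
\end{align*}
For $\|A\|\le1/4$ we have $-\log\det(I-A)\le\tr A+\|A\|_F^2$. Here $\|EOEO^\top\|_F\le C\eta$. The function $\tr(EOEO^\top)$ is $C\eta$-Lipschitz and has mean $\sum_k(\tr E_{kk})^2/(p_k-r_k)=O(1/n)$. By (F3), $\E_0[\omega^2\mid Z]\le e^{C_1\eta^2n}$ on $\mathcal T$. Consequently,
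\[
\Pb_V(\mathcal T,\ \omega>e^{2C_1\eta^2n})\le e^{-C_1\eta^2n}.
\]
Also, $\Pb_V(\Lambda<e^{-\eta^2n})\le e^{-\eta^2n}$.

Use primes for quantities computed from $X'$, and construct $X'$ in the same way under $\Pb_0$. The likelihood ratio of $(Z,Z',\bP)$ is then $f_1(Z)f_1(Z')\omega\omega'/\Lambda$. Up to exponentially small terms, the probability of $\mathcal E$ is therefore at most
\begin{equation}\label{second}
e^{(4C_1+1)\eta^2n}\,\E_0\big[f_1(Z)f_1(Z');\ \mathcal T\cap\mathcal T'\cap\mathcal E\big].
\end{equation}

\medskip\noindent\textit{Step 3: the second moment of $Z$.} Put $W_k=(Z_k^\top Z_k)^{-1/2}Z_k^\top Z_k'(Z_k'^\top Z_k')^{-1/2}$. Under $\Pb_0$, the pairs $(Z_k,Z_k')$ are independent and invariant under rotations of $\R^n$. The two Gram matrices and $W_k$ are independent, and $W_k$ is distributed as a corner of a Haar matrix of order $p_k$. Two independent standard Gaussian matrices have the same description, with $n$ in place of $p_k$. By (F4), the expectation in (\ref{second}) is at most a power of $n$ times
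\begin{equation}\label{third}
\E\Big[\prod_k\det(I-W_k^\top W_k)^{-na_k/2};\ \mathcal T\cap\mathcal T'\cap\mathcal E\Big],
\end{equation}
where $Z$ and $Z'$ are now independent samples from $N(0,\Sigma)$.

Define $W$ from $(Z,Z')$ as $W_k$ is defined from $(Z_k,Z_k')$. It is independent of $(Z^\top Z,Z'^\top Z')$ and has the density in (F4) with $N=n$. We have $W_k=J_k^\top WJ_k'$. Here $J_k$ consists of the $k$-th group of columns of $(Z^\top Z)^{1/2}$ multiplied by $(Z_k^\top Z_k)^{-1/2}$, so it has orthonormal columns. On $\mathcal T$, the matrix $J_k^\top J_\ell$ is within $O(\varepsilon)$ of $\Sigma_{k\ell}$. By (\ref{rho}), we may choose $\varepsilon$ so that, on $\mathcal T\cap\mathcal T'$, the matrix with blocks $\sqrt{a_ka_\ell}\,(J_k^\top J_\ell)\otimes(J_k'^\top J'_\ell)$ has norm at most $\varrho_1=(1+\varrho)/2$. The linear map $W\mapsto(W_k)_k$ then satisfies, also for complex $W$,
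\[
\sum_ka_k\|W_k\|_F^2\le\varrho_1\|W\|_F^2,\qquad\max_k\|W_k\|\le\|W\| .
\]
Apply the Riesz--Thorin theorem for non-commutative $L^p$ spaces \cite{px}, with the trace $\sum_ka_k\tr$ on the image. It gives $\sum_ka_k\tr(W_k^\top W_k)^j\le\varrho_1\tr(W^\top W)^j$ for every $j\ge1$. Dividing by $j$ and summing,
\[
\prod_k\det(I-W_k^\top W_k)^{-a_k}\le\det(I-W^\top W)^{-\varrho_1}.
\]
On $\mathcal E$ we have $\|W\|>\delta$. Integration against the density of $W$ bounds (\ref{third}) by a power of $n$ times $(1-\delta^2)^{((1-\varrho_1)n-2r-1)/2}$. It remains to choose $\eta$ so that $(4C_1+1)\eta^2<(1-\varrho_1)\delta^2/4$. \fin

\bigskip

For a deterministic $q\times q$ matrix $\Theta$, put $M(\Theta)=\la X\Theta X^\top\ra$. Put also
\[
J=V^{-1}-I,\qquad U_k=XV^{-1}\iota_k=X_k+XJ\iota_k,\qquad R_k=\la X_kU_k^\top\ra Q_k=M(\tau_kJ)Q_k .
\]
Since $J=-T+TV^{-1}T$, both $\|J\|_F$ and $|\tr\tau_kJ|$ are bounded.

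\begin{Lem}\label{score}
For every $\delta>0$, the probability $\Pb_V(\|R_k\|>\delta n)$ is exponentially small in $n$.
\end{Lem}

\noindent\textit{Proof.} The bounds below hold outside events of exponentially small probability. By (F1) and the inequalities of Jensen and Markov, $\la\|X\|^2\ra\le Cn$. For a unit vector $u$, we have $\|M(uu^\top)\|_F^2=\E_V[((Xu)^\top X'u)^2\mid\bP]$. By Lemma \ref{overlap} and (F1), for any fixed $\delta_1>0$ the mean of
\[
\big(\|M(uu^\top)\|_F^2-\delta_1^2\la\|X\|^2\ra^2\big)_+
\]
is exponentially small. So $\|M(uu^\top)\|\le C\delta_1n$. For a second unit vector $v$, the Cauchy--Schwarz inequality gives $\|M(uv^\top)\|\le C\sqrt{\delta_1}\,n$.

Now use the singular value decomposition of $\tau_kJ$. The singular values that are at most $\delta_2$ together contribute at most $\delta_2\la\|X\|^2\ra$ to $\|M(\tau_kJ)\|$. There are at most $C/\delta_2^2$ others, and each contributes at most $C\sqrt{\delta_1}\,n$. Choose $\delta_2$ and then $\delta_1$ small enough. \fin

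\subsubsection{A self-consistent inequality}

Define
\[
|\Theta|^2=\|\Theta\|_F^2+\sum_k(\tr\tau_k\Theta)^2,\qquad
[\Theta]^2=\frac1n\E_V\|M(\Theta)\|_F^2,\qquad
\cM=\sup_{|\Theta|\le1}[\Theta]^2 .
\]
For each $n$, $\cM$ is finite. Since $\|T\|_F$ is bounded, multiplication by $\tau_k$ or by $V$, on either side, is uniformly bounded for the norm $|\cdot|$. Put $\Gamma_k=\tau_kV=V^{-1/2}\Pi_kV^{1/2}$.

\begin{Lem}\label{loop}
There is a constant $C$ such that, for every $\delta\in(0,1)$, all large $n$ and all $\Theta$,
\[
[\Theta]^2\le\sum_ka_k[\Gamma_k\Theta]^2+C\big(\delta\cM+\sqrt{\cM}+1\big)|\Theta|^2 .
\]
\end{Lem}

\noindent\textit{Proof.} We may take $|\Theta|=1$. Let $O_2(s)$ denote a random matrix whose squared Frobenius norm has mean at most $Cs^2$. Fix $k$, write $p=p_k$, and put
\[
\Psi=\Theta^\top V\iota_k,\qquad\Psi_k=\iota_k^\top\Psi,\qquad Y=X\Psi,\qquad N=\la YX_k^+\ra .
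\]
Then $\|\Psi\|_F$ and $|\tr\Psi_k|$ are bounded. Moreover, $X_kY^\top=X\Gamma_k\Theta X^\top$, and the sum over $k$ of the matrices $U_kY^\top$ is $X\Theta X^\top$.

\medskip\noindent\textit{Step 1: integration by parts with $\bP$ fixed.} Write $X_\ell=H_\ell A_\ell$, where the columns of $H_\ell$ are a fixed orthonormal basis of the range of $P_\ell$. Given $\bP$, the square matrices $A_\ell$ have joint density proportional to
\[
\prod_\ell|\det A_\ell|^{n-p_\ell}\exp\big(-\tfrac12\tr XV^{-1}X^\top\big).
\]
For a matrix field $\zeta$, integration by parts in $A=A_k$ gives
\[
\la(H_k^\top U_k,\zeta)\ra=(n-p)\la(A^{-\top},\zeta)\ra+\la\operatorname{div}_A\zeta\ra .
\]
Fix $x,y\in\R^n$ and take $\zeta=Auv^\top$, with $u=Y^\top y$ and $v=A^{-1}H_k^\top x=X_k^+x$. The factor $|\det A|^{n-p}$ absorbs the singularities of this field. We have $(H_k^\top U_k,\zeta)=u^\top X_k^\top U_kv$ and $(A^{-\top},\zeta)=u^\top v$. Differentiating $A$, $u$ and $v$ in turn,
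\[
\operatorname{div}_A\zeta=p\,u^\top v+y^\top X_k\Psi_k^\top v-u^\top v .
\]
As $x$ and $y$ are arbitrary,
\[
\la YX_k^\top U_kX_k^+\ra=(n-1)N+\la X_k\Psi_k^\top X_k^+\ra .
\]
By (F1), the right side is $nN+O_2(1)$. The left side equals
\[
\la YX_k^\top\ra+\la X\,\Psi\iota_k^\top(X^\top X-nV)J\iota_k\,X_k^+\ra,
\]
because $\iota_k^\top VJ\iota_k=I-V_{kk}=0$. Its second term is $O_2(\sqrt n)$, by (F1), (F2) and H\"older's inequality. Hence
\begin{equation}\label{N}
nN^\top=M(\Gamma_k\Theta)+O_2(\sqrt n).
\end{equation}

\medskip\noindent\textit{Step 2: differentiation in $\bP$.} For an antisymmetric $\Omega$, let $\partial_\Omega$ be the derivative along $X_k\mapsto e^{t\Omega}X_k$. These rotations preserve $\Pb_0$ and act on $\bP$, so $\partial_\Omega$ commutes with $\E_0[\,\cdot\mid\bP]$. Also, $\partial_\Omega\log(d\Pb_V/d\Pb_0)=-(\Omega X_k,U_k)$. Therefore, for a polynomial $f$,
\begin{align}
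\partial_\Omega\log\Lambda&=-\la(\Omega X_k,U_k)\ra,\label{dlam}\\
\partial_\Omega\la f\ra&=\la\partial_\Omega f\ra-\la(\Omega X_k,U_k)f\ra+\la(\Omega X_k,U_k)\ra\la f\ra .\label{df}
\end{align}
At a given sample, the derivative of a function of $\bP$ in the entry $(X_k)_{is}$ equals $\partial_\Omega$ with
\[
\Omega=xy^\top-yx^\top,\qquad x=Q_ke_i,\qquad y=(X_k^+)^\top e_s .
\]
Indeed, $\Omega X_k=Q_ke_ie_s^\top$, and the component $P_ke_ie_s^\top$ does not move $P_k$. Inside the brackets, $x$ and $y$ are held fixed, and
\[
(\Omega X_k,U_k)=y^\top X_kU_k^\top x,\qquad
\partial_\Omega(X\Theta X^\top)=xy^\top X\tau_k\Theta X^\top+X\Theta\tau_kX^\top yx^\top .
\]
Thus (\ref{dlam}) becomes
\begin{equation}\label{grad}
\nabla_{X_k}\log\Lambda=-(X_k^+R_k)^\top .
\end{equation}
In the same way, (\ref{df}) gives $\sum_i\partial M(\Theta)_{ij}/\partial(X_k)_{is}=(X_k^+\mathcal R)_{sj}$, where
\[
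\mathcal R=(n-p)M(\tau_k\Theta)+M(\tau_k\Theta^\top)Q_k-\la X_kU_k^\top Q_kX\Theta X^\top\ra+R_kM(\Theta).
\]
The second term is $O_2(n)$. In the third, $U_k^\top Q_kX=\iota_k^\top JX^\top Q_kX$. The matrix $X^\top Q_kX$ is Wishart with $n-p$ degrees of freedom and scale $V-V\tau_kV$, and
\[
\iota_k^\top J(V-V\tau_kV)=\iota_k^\top(I-V).
\]
Apply (F2) to its fluctuation, which stands between $J$ and $\Theta$. With (F1), this gives
\[
\la X_kU_k^\top Q_kX\Theta X^\top\ra=(n-p)M(\tau_k(I-V)\Theta)+O_2(n^{3/2}).
\]
By Lemma \ref{score} and (F1), the last term of $\mathcal R$ is $O_2\big(n^{3/2}(\delta\sqrt{\cM}+1)\big)$. Altogether,
\begin{equation}\label{R}
\mathcal R/n=a_kM(\Gamma_k\Theta)+O_2\big(\sqrt n\,(\delta\sqrt{\cM}+1)\big).
\end{equation}

\medskip\noindent\textit{Step 3: Gaussian integration by parts.} Under $\Pb_V$, multiplication by $(U_k)_{is}$ may be replaced, in expectation, by differentiation in $(X_k)_{is}$. This applies here because $M(\Theta)$ is a smooth function of $\bP$, the derivatives of $P_k$ are bounded by $C\|X_k^+\|$, and almost every coordinate line avoids the rank deficient matrices. We obtain
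\[
\E_V(U_kY^\top,M(\Theta))=\tr(\Psi_k)\,\E_V\tr M(\Theta)+\E_V\tr(YX_k^+\mathcal R).
\]
The first term is $n\tr(\Psi_k)\tr(\Theta V)=O(n)$. Since $\mathcal R$ is a function of $\bP$, the second is $\E_V(nN^\top,\mathcal R/n)$. Insert (\ref{N}) and (\ref{R}), use $[\Gamma_k\Theta]\le C\sqrt{\cM}$, and sum over $k$. The left sides add up to $n[\Theta]^2$, which proves the lemma. \fin

\subsubsection{Proof of (i)}

We first show that, for $j\ge1$,
\begin{equation}\label{decay}
\sum_{w\in\{1,\dots,K\}^j}a_w|\Gamma_{w_1}\cdots\Gamma_{w_j}\Theta|^2\le Cj^2\varrho^j|\Theta|^2 .
\end{equation}
The $\Gamma_k$ are idempotent and $a_k\le\varrho$, so constant words contribute at most $C\varrho^j|\Theta|^2$. For the other words, we use $|\Gamma_{w_1}\cdots\Gamma_{w_j}\Theta|\le C\|\Pi_w\|_F|\Theta|$, which follows from (\ref{inv}). Write such a word as a maximal run of a letter $k$, followed by a word $v$ of length $s$, followed by a maximal run of a letter $\ell$. If $s=0$, then $\|\Pi_w\|_F=\|T_{k\ell}\|_F\le C$. If $s\ge1$, consider the positive semidefinite matrix $D=\sum_{i\ne i'}\Pi_{i}\Pi_{i'}\Pi_{i}$, for which $\|D\|_F\le C$. Since $v_1\ne k$ and $v_s\ne\ell$,
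\[
\|\Pi_w\|_F^2=\big(\Pi_{v_1}\Pi_k\Pi_{v_1},\ \Pi_v\,\Pi_{v_s}\Pi_\ell\Pi_{v_s}\,\Pi_v^\top\big)\le(D,\Pi_vD\Pi_v^\top).
\]
The sum of the right side over all $v$ of length $s$, with weights $a_v$, is $(D,\mathcal C^s(D))\le C\varrho^s$. There are at most $K^2j^2$ choices for the two runs, each of weight at most $\varrho^{j-s}$. This proves (\ref{decay}).

Iterate Lemma \ref{loop} $j$ times, and let $j\to\infty$ with $n$ fixed. By (\ref{decay}), the leading term tends to $0$ and the errors are summable. Hence $\cM\le C(\delta\cM+\sqrt{\cM}+1)$, with $C$ independent of $\delta$. Taking $\delta$ small shows that $\cM$ is bounded.

Since $|\tau_kJ|\le C$, we deduce that $\E_V\|R_k\|_F^2\le Cn$. Under $\Pb_0$, $\|X_k^+\|$ is independent of $\bP$. So (\ref{grad}) and (F1) give
\[
4\,\E_0\|\nabla\sqrt\Lambda\|_F^2=\sum_k\E_0\big(\Lambda\|X_k^+R_k\|_F^2\big)\le\sum_k\E_0\|X_k^+\|^2\;\E_V\|R_k\|_F^2\le C .
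\]
The function $\sqrt\Lambda$ is smooth in $\bP$. It belongs to the Gaussian Sobolev space for the reasons given in Step 3 above. The logarithmic Sobolev inequality now gives $\E_0(\Lambda\log\Lambda)\le C$. \fin

\subsubsection{Proof of (ii)}

By (i), the Hermite expansion of $\sqrt\Lambda$, truncated at degree $L$, has squared error at most $C/L$ in $L^2(\Pb_0)$. Let $g_{n,L}$ be the conditional expectation of this truncation given $\bP$, under $\Pb_0$. Then
\begin{equation}\label{approx}
\E_0(\sqrt\Lambda-g_{n,L})^2\le C/L,\qquad\E_0g_{n,L}^2\le1 .
\end{equation}
With $X_k=H_kA_k$ as before, $g_{n,L}$ is obtained by integrating out the $A_k$. It is thus a polynomial of degree at most $L$ in the $H_k$. It is invariant under $H_k\mapsto H_kO_k$ for orthogonal $O_k$. Like $\Lambda$, it is also invariant under a common orthogonal transformation of $\R^n$. By the first fundamental theorem for the orthogonal group \cite{procesi}, it is a polynomial of degree at most $L$ in the traces of products of at most $L$ projections $P_k$. Using $P_k^2=P_k$ and induction on the length, each such trace is an affine function of the $F_w$ of length at most $L$.

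Keep one word from each dihedral orbit, and put $\overline F_w=F_w-\E_0F_w$. The corresponding limits $\xi_w$ are independent and non-degenerate. Write $g_{n,L}$ as a polynomial of degree at most $L$ in these $\overline F_w$. For fixed $L$, its coefficients are bounded in $n$. Otherwise, dividing by their norm and passing to a subsequence, we would obtain from (\ref{approx}) a non-zero polynomial that vanishes almost surely at $(\xi_w)$.

From any subsequence we can therefore extract one along which, for all $L$ and $w$, the coefficients of $g_{n,L}$ and the numbers $t_w$ converge, and along which $(\Lambda,(\overline F_w))$ converges in law under $\Pb_0$ to some $(\Lambda_\infty,\xi)$. Until the end of this proof, $a_w$, $c_w$ and $t_w$ denote the limits. By (\ref{approx}) and Fatou's lemma, $\sqrt{\Lambda_\infty}$ is within $\sqrt{C/L}$ in $L^2$ of a polynomial in $\xi$, for every $L$. Hence $\Lambda_\infty$ is a measurable function of $\xi$.

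By (i), $\Lambda$ is uniformly integrable. Let $f$ be a bounded continuous function of finitely many coordinates. Theorem \ref{clt} gives
\[
\E[\Lambda_\infty f(\xi)]=\lim_n\E_Vf\big((\overline F_w)\big)=\E f\big((\xi_w+a_wt_w)\big).
\]
So $\Lambda_\infty$ is the density of a shifted Gaussian product measure with respect to the centered one. The orbit of $w\in\cW_m$ has $2m/\nu(w,w)$ elements, and $\xi_w$ has variance $\nu(w,w)c_wa_w$. The Cameron--Martin formula therefore reads
\[
\log\Lambda_\infty=\sum_{m\ge2}\frac1{2m}\sum_{w\in\cW_m}\Big(\frac{t_w}{c_w}\,\xi_w-\frac{a_wt_w^2}{2c_w}\Big).
\]
By (\ref{tail}), the deterministic part is $-\lim\sigma^2/2$. The random part converges in $L^2$, and its partial sums are the limits of the $\cZ_L$. The tails have variance at most $C\lambda_0^{L-1}$, whatever the subsequence. This proves (ii). \fin

\subsection{Proof of Theorem \ref{main}}

It suffices to consider a sequence of matrices $V$ along which $\sigma$ has a limit $\sigma_\infty\in[0,\infty]$, and $\|T\|_F$ is either bounded or tends to infinity. The case $T=0$ is trivial.

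If $\|T\|_F\to\infty$, then $\sigma_\infty=\infty$. Proposition \ref{large} and Chebyshev's inequality give $\beta_n(V)\to1$.

Let $\|T\|_F$ be bounded. If $\sigma_\infty=\infty$, then (\ref{tail}) gives first $\liminf\lambda\ge1$, and then $\lim_L\liminf_n\sigma_L=\infty$. If $\sigma_\infty<\infty$, it gives $\lim_L\liminf_n\sigma_L=\sigma_\infty$. In both cases, (\ref{powerL}) shows that $\liminf\beta_n(V)\ge\Phi(\sigma_\infty-z_\alpha)$.

The upper bound is needed only if $\sigma_\infty<\infty$. For every $s>0$,
\[
\beta_n(V)\le s\alpha+\E_0(\Lambda-s)_+ .
\]
By Theorems \ref{clt} and \ref{lr}, $\Lambda$ is uniformly integrable and $\log\Lambda$ converges in law to $N(-\sigma_\infty^2/2,\sigma_\infty^2)$. Take $s=\exp(\sigma_\infty z_\alpha-\sigma_\infty^2/2)$. The right side then converges to $\Phi(\sigma_\infty-z_\alpha)$. The last assertion of the theorem follows from the sentence after (\ref{tail}), applied to subsequences. \fin

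\subsection{Proof of Theorem \ref{ell}}

An elliptical sample is obtained from a Gaussian one by multiplying its rows by positive numbers. We may therefore study the $\widetilde F_w$ under $(\mathcal A_2)$.

\subsubsection{A preliminary lemma}

\begin{Lem}\label{tyl}
Under $(\mathcal A_1)$ and $(\mathcal A_2)$, for any sequence of matrices $V$,
\[
\widetilde F_w=F_w+\psi_w+o_P(1),
\]
where $\psi_w$ is a polynomial in finitely many normalized traces $n^{-1}\tr(P_{k_1}\cdots P_{k_j})$. Its coefficients depend only on $w$ and on the limits of the $c_k$.
\end{Lem}

\noindent\textit{Proof.} Put $\epsilon=n^{-1/2}\log n$ and $\mathcal D=\{d\in\R^n:\sum_id_i=0,\ \max_i|d_i|\le\epsilon\}$. For a vector $d$, let $D$ be the corresponding diagonal matrix. For a matrix $A$, let $\operatorname{dg}(A)$ be the vector with entries $A_{ii}-n^{-1}\tr A$. Let $A,A'$ be polynomials in the $P_k$ of bounded degree with bounded coefficients. We claim that
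\begin{gather}
\sup_{d,d'\in\mathcal D}\big|\tr(DAD'A')-n^{-2}(d^\top d')\tr A\,\tr A'\big|=o_P(1),\label{t1}\\
\|\operatorname{dg}(A)\|=O_P(1),\qquad
\operatorname{dg}(P_k)^\top\operatorname{dg}(A)=\frac2n\tr\big((P_k-c_kI)A\big)+o_P(1).\label{t2}
\end{gather}
Conjugating all the $P_k$ by an independent Haar matrix $O\in SO(n)$ does not change their law. We do so, and condition on the original projections.

For fixed $d,d'$, the trace in (\ref{t1}) has mean
\[
\frac{d^\top d'}{(n-1)(n+2)}\Big(\tr A\,\tr A'+\tr(A^\top A')-\frac2n\tr(AA')\Big).
\]
It is $C\epsilon^2\sqrt n$-Lipschitz in $O$. By (F3), a deviation of any fixed size has probability at most $2\exp(-cn^2/\log^4n)$ for some $c>0$. The set $\mathcal D^2$ has an $n^{-2}$-net with at most $e^{Cn\log n}$ points, so (\ref{t1}) follows from a union bound.

For symmetric traceless $A,A'$, the mean of $\operatorname{dg}(OAO^\top)^\top\operatorname{dg}(OA'O^\top)$ is $2\tr(AA')/(n+2)$. This gives the first part of (\ref{t2}) and the mean in the second. The gradient in $O$ has norm at most $C(\|\operatorname{dg}(OAO^\top)\|+\|\operatorname{dg}(OA'O^\top)\|)$. By (F3), the variance is $O(1/n)$, and (\ref{t2}) follows.

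Now $\widetilde P_k$ projects onto the column space of $e^{D_k}X_k$, where the $e^{2(d_k)_i}$ are proportional to Tyler's weights. We normalize them by $\sum_i(d_k)_i=0$. The matrix $X_k$ is standard Gaussian. For such data, the weights, scaled to have mean $1$, all lie within $t$ of $1$ with probability at least $1-Cne^{-ct^2n}$, for small $t$ (\cite[Lemma 2.2]{zcs}; see also \cite{rkn}). Hence $2d_k\in\mathcal D$ with probability tending to $1$. The same holds for
\[
d_k^0=-\operatorname{dg}(P_k)/(2c_ka_k),
\]
by (F3) applied to the diagonal entries of $P_k$. Taylor's formula gives
\begin{equation}\label{taylor}
\widetilde P_k=P_k+Q_kD_kP_k+P_kD_kQ_k+P_k^{(2)}+O(\epsilon^3)
\end{equation}
in operator norm. Here $P_k^{(2)}$ is a fixed polynomial in $P_k$ and $D_k$, homogeneous of degree two in $D_k$.

Tyler's equation says that all diagonal entries of $\widetilde P_k$ equal $c_k$. So $\tr((D_k-D_k^0)\widetilde P_k)=0$. Insert (\ref{taylor}), and use (\ref{t1}) and $n\epsilon^3\to0$:
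\[
0=(d_k-d_k^0)^\top\big(\operatorname{dg}(P_k)+2c_ka_kd_k\big)+o_P(1)=2c_ka_k\|d_k-d_k^0\|^2+o_P(1).
\]
Thus $\|d_k-d_k^0\|=o_P(1)$.

Finally, insert (\ref{taylor}) in $\widetilde F_w$. Up to $O(n\epsilon^3)$, the difference $\widetilde F_w-F_w$ is a finite sum of terms $\tr(D_kA)=d_k^\top\operatorname{dg}(A)$ and $\tr(D_kAD_\ell A')$. Apply (\ref{t1}), replace $d_k$ by $d_k^0$, and apply (\ref{t2}). Each term takes the stated form. \fin

\subsubsection{Proof of the theorem}

The variable $\psi_w$ is always bounded. So $\widehat S_n$ changes by $O_P(1)$ when it is computed from the $\widetilde P_k$. By Proposition \ref{large}, its test remains consistent when $\|T\|_F\to\infty$.

If $\|T\|_F$ is bounded, Theorem \ref{clt} gives $F_v/n\to0$ in probability for every $v$. Normalized traces of products of the $P_k$ are affine functions of the $F_v/n$, with coefficients that are polynomials in the $c_k$. Hence $\psi_w$ converges to a constant, which is the same as under $\mathcal H_0$. This constant shifts the statistic and its critical value equally, and (\ref{powerL}) remains valid.

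The lower bound in the proof of Theorem \ref{main} used only these two facts, so it holds for $\widetilde\beta_n(V)$. Gaussian distributions are elliptical, so $\widetilde\beta_n(V)\le\beta_n(V)$, and Theorem \ref{main} gives the upper bound. \fin

\subsection{Proof of Corollary \ref{out}}

Let $X^*$ have density $\Lambda$ with respect to $\Pb_0$. Then $\E\varphi(X^*)=\E_V\varphi$ for every invariant test. The measure $\Pb_0$ is a product over rows. By Marton's inequality (\cite{marton}; see \cite[Chapter 6]{ledoux}), $X^*$ can be coupled with $X\sim\Pb_0$ so that the expected number of rows in which they differ is at most $(n\,\E_0(\Lambda\log\Lambda)/2)^{1/2}$. By Theorem \ref{lr}(i), this is at most $C\sqrt n$. Replace $X$ by $X^*$ whenever they differ in at most $b$ rows, and leave it unchanged otherwise. The test rejects the resulting sample with probability at most $\alpha$. By Markov's inequality, this sample differs from $X^*$ with probability at most $C\sqrt n/b$. \fin

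\begin{thebibliography}{99}\small

\bibitem{banerjee} D. Banerjee, Z. Ma, Optimal signal detection in some spiked random matrix models: likelihood ratio tests and linear spectral statistics, Ann. Statist. 50 (2022).

\bibitem{bao17} Z. Bao, J. Hu, G. Pan, W. Zhou, Test of independence for high-dimensional random vectors based on freeness in block correlation matrices, Electron. J. Stat. 11 (2017).

\bibitem{bao19} Z. Bao, J. Hu, G. Pan, W. Zhou, Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case, Ann. Statist. 47 (2019).

\bibitem{bao24} Z. Bao, J. Hu, X. Xu, X. Zhang, Spectral statistics of sample block correlation matrices, Ann. Statist. 52 (2024).

\bibitem{caima} T. T. Cai, Z. Ma, Optimal hypothesis testing for high dimensional covariance matrices, Bernoulli 19 (2013).

\bibitem{canonne} C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, S. Narayanan, The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination, arXiv:2307.10273 (2023).

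\bibitem{ds} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. 1, North-Holland, 2001.

\bibitem{source} U. Demby Bivigou, G. M. Nkiet, Robust multiple-set linear canonical analysis based on minimum covariance determinant estimator, arXiv preprint (2018).

\bibitem{du} H. Du, H. Hu, S. Lepsveridze, Optimal spectral algorithms for correlated two-view models in high dimensions, arXiv:2605.19364 (2026).

\bibitem{akj} A. El Alaoui, F. Krzakala, M. Jordan, Fundamental limits of detection in the spiked Wigner model, Ann. Statist. 48 (2020).

\bibitem{hmt} N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011).

\bibitem{hansen} P. R. Hansen, W. Ploberger, C. Tong, Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives, arXiv:2609.27200 (2026).

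\bibitem{janson} S. Janson, Random regular graphs: asymptotic distributions and contiguity, Combin. Probab. Comput. 4 (1995).

\bibitem{jiang} T. Jiang, F. Yang, Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions, Ann. Statist. 41 (2013).

\bibitem{jo} I. M. Johnstone, A. Onatski, Testing in high-dimensional spiked models, Ann. Statist. 48 (2020).

\bibitem{kettenring} J. R. Kettenring, Canonical analysis of several sets of variables, Biometrika 58 (1971).

\bibitem{ledoux} M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001.

\bibitem{marton} K. Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inform. Theory 32 (1986).

\bibitem{meckes} E. S. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.

\bibitem{mp} J. A. Mingo, M. Popa, Real second order freeness and Haar orthogonal matrices, J. Math. Phys. 54 (2013).

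\bibitem{ns} A. Nica, R. Speicher, Lectures on the Combinatorics of Free Probability, Cambridge University Press, 2006.

\bibitem{nkiet} G. M. Nkiet, Asymptotic theory of multiple-set linear canonical analysis, Math. Methods Statist. 26 (2017).

\bibitem{omh} A. Onatski, M. J. Moreira, M. Hallin, Signal detection in high dimension: the multispiked case, Ann. Statist. 42 (2014).

\bibitem{perry} A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra, Optimality and sub-optimality of PCA I: spiked random matrix models, Ann. Statist. 46 (2018).

\bibitem{px} G. Pisier, Q. Xu, Non-commutative $L^p$-spaces, in: Handbook of the Geometry of Banach Spaces, vol. 2, North-Holland, 2003.

\bibitem{procesi} C. Procesi, The invariant theory of $n\times n$ matrices, Adv. Math. 19 (1976).

\bibitem{red} C. E. I. Redelmeier, Real second-order freeness and the asymptotic real second-order freeness of several real matrix models, Int. Math. Res. Not. (2014).

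\bibitem{rkn} E. Romanov, G. Kur, B. Nadler, Tyler's and Maronna's M-estimators: non-asymptotic concentration results, J. Multivariate Anal. 196 (2023).

\bibitem{shl} D. Shlyakhtenko, Free probability of type-B and asymptotics of finite-rank perturbations of random matrices, Indiana Univ. Math. J. 67 (2018).

\bibitem{tyler} D. E. Tyler, A distribution-free M-estimator of multivariate scatter, Ann. Statist. 15 (1987).

\bibitem{yang} X. Yang, S. Sen, Y. M. Lu, Sharp spectral thresholds for multi-view spiked Wigner models, arXiv:2605.19894 (2026).

\bibitem{zcs} T. Zhang, X. Cheng, A. Singer, Mar\v{c}enko--Pastur law for Tyler's M-estimator, J. Multivariate Anal. 149 (2016); arXiv:1401.3424.

\end{thebibliography}

\end{document}
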